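# Multistage robust convex programs on sampled trees: A gamma bound for the violation probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multistage robust convex program can be approximated on the product tree of independent stagewise samples. We bound the probability that a further sample at stage $t$ raises the optimal value, independently of the sample sizes at the other stages. If the decision at stage $s$ has $\nu_s$ degrees of freedom, the exponential moments of the rescaled violation probability are at most those of a gamma distribution with shape $\nu_1+1$. Linear programs attain this bound in the limit of large samples. For $t\ge2$, violation level $\epsilon\le1/2$ and confidence parameter $\beta\le 1/2$, the number of stage-$t$ samples needed, in the worst case over all problems and all other sample sizes, is of the exact order
$$\frac{\nu_1+1+\ln(1/\beta)}{\epsilon}\ \prod_{s=2}^t(\nu_s+1).$$
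For a fixed number $H$ of uncertain stages, fixed dimensions and fixed $\beta$, trees with $O(\epsilon^{-H})$ scenarios therefore suffice. The bound of Dabbene, Maggioni and Pflug (2019) needs at least $(2\epsilon)^{-(2^H-1)}$ scenarios.

# Multistage robust convex programs

Decisions $x_t\in\mathbb R^{n_t}$ and observations $\xi_t\in\Xi_t$ alternate in the order $x_1,\xi_1,x_2,\dots,\xi_H,x_{H+1}$. The $\Xi_t$ are compact subsets of Euclidean spaces. We write $\underline\xi_t=(\xi_1,\dots,\xi_t)$ and call $\underline\xi=\underline\xi_H$ a *scenario*. The total cost of $x=(x_1,\dots,x_{H+1})$ is a Borel function
$$f(x,\underline\xi)\in\mathbb R\cup\{+\infty\},\qquad\text{convex and lower semicontinuous in }x. \tag{1}$$
Constraints are expressed by the value $+\infty$. The *linear model* of Dabbene, Maggioni and Pflug (2019) is the case in which $f=c_1^\top x_1+\sum_{t\ge2}c_t(\xi_{t-1})^\top x_t$ on the set
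$$x\ge0,\qquad Ax_1=h_1,\qquad T_{t-1}(\xi_{t-1})x_{t-1}+W_t(\xi_{t-1})x_t=h_t(\xi_{t-1})\quad(2\le t\le H+1), \tag{2}$$
and $f=+\infty$ elsewhere.

A *tree* $\mathcal T$ is a finite nonempty set of scenarios, and a *subtree* is a nonempty subset of it. The nodes of depth $t$ are the distinct histories $\underline\xi_t$ occurring in $\mathcal T$. A *policy* assigns a decision $x_t$ to each node of depth $t-1$, and is thus non-anticipative. If $x(\underline\xi)$ denotes its decisions along $\underline\xi$, the value of the tree is
$$v(\mathcal T):=\inf_{\text{policies}}\ \max_{\underline\xi\in\mathcal T}f(x(\underline\xi),\underline\xi)\in[-\infty,+\infty].$$
This is the usual nested min-max value. We do not assume feasibility, boundedness, or existence or uniqueness of solutions.

Variables that are determined by equations need not be counted.

**Definition.** The problem has *degrees of freedom* $\nu_1,\dots,\nu_H$ if for each $t\le H$ and each history $\underline\xi_{t-1}$ there is an affine map $\alpha_t(\,\cdot\,;\underline\xi_{t-1})$ such that $f(x,\underline\xi)<\infty$ implies
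$$x_t=\alpha_t(x_1,\dots,x_{t-1},u_t;\underline\xi_{t-1})\quad\text{for some }u_t\in\mathbb R^{\nu_t}.$$

One may always take $\nu_t=n_t$. In the linear model one may take $\nu_1=n_1-\operatorname{rank}A$ and $\nu_t=n_t-\min_\xi\operatorname{rank}W_t(\xi)$. Throughout,
$$d:=\nu_1+1,\qquad r_1:=1,\qquad r_t:=\prod_{s=2}^t(\nu_s+1).$$

# Sampled trees and their violation probabilities

At each stage draw $N_t\ge1$ samples from an arbitrary probability measure on $\Xi_t$, all draws being independent. If $\hat\Xi_t$ is the set of stage-$t$ samples, the sampled tree is
$$\hat{\mathcal T}:=\hat\Xi_1\times\dots\times\hat\Xi_H .$$
Merging repeated samples does not affect its value. Put $\bar N_t:=N_1\cdots N_t$ and $\bar N_0:=1$.

For a nonempty set of stages $\mathcal A\subseteq\{1,\dots,H\}$, let $\hat{\mathcal T}^{\mathcal A}$ be the product tree obtained after adding one fresh sample at each stage in $\mathcal A$. Define
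$$V_{\mathcal A}:=\mathbb P\{v(\hat{\mathcal T}^{\mathcal A})>v(\hat{\mathcal T})\mid\hat{\mathcal T}\}.$$
Then $V_t:=V_{\{t\}}$ is the stage-$t$ violation probability of Dabbene, Maggioni and Pflug. The choice $\mathcal A=\{1,\dots,H\}$ measures the effect of an entire new scenario.

# What is known about their distribution

Let $B(N,\epsilon,k):=\sum_{j=0}^k\binom Nj\epsilon^j(1-\epsilon)^{N-j}$. For static convex programs in $k$ variables, and under their regularity assumptions, Campi and Garatti (2008) and Calafiore (2010) bound the tail of the violation probability by $B(N,\epsilon,k-1)$. For trees, the following result is based on a union bound over the nodes.

**Theorem.** [Dabbene, Maggioni and Pflug (2019)]. In the linear model,
$$\mathbb P\{V_t>\epsilon\}\le\bar N_{t-1}\,B\!\left(N_t,\ \epsilon/\bar N_{t-1},\ n_t+1\right). \tag{3}$$

A journal account of that work is Maggioni, Dabbene and Pflug (2025). Our comparisons refer to the 2019 statement (3).

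Since $B(N,\epsilon,k)\ge1-N\epsilon$, the right side of (3) can be at most $1/2$ only if $N_t\ge\bar N_{t-1}/(2\epsilon)$. Using (3) at every stage thus forces $\bar N_H\ge(2\epsilon)^{-(2^H-1)}$. We shall remove $\bar N_{t-1}$ from the bound and determine what must replace it.

Other multistage guarantees concern different settings. Vayanos, Kuhn and Rustem (2012) restrict policies to decision rules. Maggioni, Bertocchi, Dabbene and Tempo (2016) sample paths and attach certificates to them. Liu (2020) studies the feasibility of sample average approximations with chain-constrained domains.

In the static theory, Calafiore (2026) recently proved the bound $B(N,\epsilon,k)$ for all LP-type decision rules that are determined by $k$ samples, including degenerate ones. For these rules, a subsample that determines the decision also determines the set of violating observations. The value of a tree does not have this property.

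# An example illustrating the difficulty

Let $H=2$, let $x_1$ be fixed and let $x_2\in[0,1]$. Suppose that the first-stage nodes are $j=1,2$ and that $\Xi_2=\{a_1,b_1,a_2,b_2\}$. At node $j$, the observation $a_j$ costs $x_2$, the observation $b_j$ costs $1-x_2$, and the other two cost nothing.

The value is $1/2$ if some pair $\{a_j,b_j\}$ has been sampled, and $0$ otherwise. The samples $\{a_1\}$ and $\{a_1,a_2\}$ have the same value, but $b_2$ violates only the second. Samples that are irrelevant to the value can therefore increase the violation probability. For this reason we need two separate counts: how many samples determine the optimum, and how many take part in a single violation.

# The structure of infeasible trees

The use of Helly's theorem to count support constraints goes back to Levin (1969) and Calafiore and Campi (2005). The theorem says that finitely many convex sets in $\mathbb R^m$ have a common point if every $m+1$ or fewer of them do. We apply it at each depth of a tree.

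Suppose that a convex set $K(\underline\xi)\subseteq\{x:f(x,\underline\xi)<\infty\}$ is given for each scenario. A policy on a tree is *admissible* if $x(\underline\xi)\in K(\underline\xi)$ for all scenarios of that tree.

**Lemma 1.** A tree without an admissible policy has a subtree without an admissible policy that has at most $d\,r_t$ nodes of depth $t$, for every $t=1,\dots,H$. If all sets $K(\underline\xi)$ lie in $\{x:x_1=\bar x_1\}$ for one vector $\bar x_1$, then $d\,r_t$ can be replaced by $r_t$.

*Proof.* Take an inclusion-minimal subtree $\mathcal T'$ without an admissible policy. Let $k_t$ be its number of nodes of depth $t$, so that $k_0=1$.

Fix $t$. Assign a parameter $u_s\in\mathbb R^{\nu_s}$ to each node of depth $s-1$, for all $s\le t$. These parameters form a vector $u\in\mathbb R^m$, where $m=\sum_{s\le t}\nu_sk_{s-1}$. Through the maps $\alpha_s$, the vector $u$ generates decisions at all nodes of depth less than $t$, and these decisions are affine in $u$.

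For a node $w$ of depth $t$, let $Y_w$ be the set of those $u$ whose decisions can be continued, at $w$ and its descendants, so that $x(\underline\xi)\in K(\underline\xi)$ for every scenario of $\mathcal T'$ through $w$. The set $Y_w$ is a projection of a convex set and is therefore convex. Continuations at different nodes $w$ involve different variables, so $\bigcap_wY_w=\emptyset$.

Suppose that $k_t>m+1$. The scenarios through any $m+1$ nodes of depth $t$ form a proper subtree of $\mathcal T'$, which has an admissible policy. This policy has finite costs, so its decisions at depths less than $t$ are generated by some parameters. Choose the parameters of the remaining nodes arbitrarily. This gives a common point of the $m+1$ corresponding sets $Y_w$, and Helly's theorem yields a contradiction. Hence
$$k_t\le1+\sum_{s=1}^t\nu_sk_{s-1}.$$
By induction, $k_t\le1+\sum_{s\le t}\nu_s\prod_{l<s}(\nu_l+1)=\prod_{s\le t}(\nu_s+1)=d\,r_t$.

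If $x_1=\bar x_1$ is prescribed, the same argument applies with $\alpha_1\equiv\bar x_1$ and with $\nu_1$ replaced by $0$. ∎

For the next two lemmas we assume that
$$f(x,\underline\xi)=+\infty\quad\text{whenever }\|x\|>R, \tag{4}$$
for some $R<\infty$. This assumption is removed in the proof of Theorem 1.

Let $z(\mathcal T)$ be the lexicographic minimum of the vector
$$\Big(\max_{\underline\xi\in\mathcal T}f(x(\underline\xi),\underline\xi),\ x_1\Big)$$
over all policies of finite cost. It exists by compactness and lower semicontinuity. If there is no such policy, put $z(\mathcal T)=+\infty$. Lexicographic tie-breaking is standard, but here it is applied to the first-stage decision only. Enlarging a tree cannot decrease $z$.

Fix a stage $t$ and the samples of all other stages. For a finite nonempty $S\subseteq\Xi_t$, let $\mathcal T(S)$ be the product tree with stage-$t$ set $S$. Write $z(S):=z(\mathcal T(S))$ and $z(\emptyset):=-\infty$. We say that $\xi$ *changes* $S$ if $z(S\cup\{\xi\})>z(S)$.

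**Lemma 2.** Assume (4), and let $S\subseteq\Xi_t$ be finite and nonempty.

(i) There is $C\subseteq S$ with $|C|\le d\,r_t$ and $z(C)=z(S)$.

(ii) If $\xi$ changes $S$, there is $D\subseteq S$ with $|D|\le r_t-1$ such that $\xi$ changes every $S'$ satisfying $D\subseteq S'\subseteq S$ and $z(S')=z(S)$.

*Proof.* (i) Put
$$K(\underline\xi):=\{x:\ f(x,\underline\xi)<\infty,\ (f(x,\underline\xi),x_1)<z(S)\}.$$
This set is convex. That is clear if $z(S)=+\infty$. Otherwise write $z(S)=(\gamma,\bar x_1)$ and consider a proper convex combination of two points of the set. If one of the two has cost below $\gamma$, so does the combination. If both have cost $\gamma$, both first-stage decisions are lexicographically below $\bar x_1$. The same then holds for the combination, and its cost is at most $\gamma$.

A tree $\mathcal T$ has an admissible policy exactly when $z(\mathcal T)<z(S)$. Lemma 1 therefore gives $\mathcal T'\subseteq\mathcal T(S)$ with $z(\mathcal T')\ge z(S)$ and at most $d\,r_t$ nodes of depth $t$. Let $C$ be the set of stage-$t$ observations in $\mathcal T'$. Since $\mathcal T'\subseteq\mathcal T(C)\subseteq\mathcal T(S)$, we have $z(C)=z(S)$.

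(ii) Since $\xi$ changes $S$, the vector $z(S)=(\gamma,\bar x_1)$ is finite. Now put
$$K(\underline\xi):=\{x:\ x_1=\bar x_1,\ f(x,\underline\xi)\le\gamma\}.$$
The tree $\mathcal T(S)$ has an admissible policy and $\mathcal T(S\cup\{\xi\})$ has none. By the second part of Lemma 1, the latter has a subtree $\mathcal T'$ without an admissible policy that uses at most $r_t$ stage-$t$ observations. One of them must be $\xi$. Let $D$ consist of the others.

Let $S'$ be as in the statement. If $\xi$ did not change $S'$, then $z(S'\cup\{\xi\})=(\gamma,\bar x_1)$. The tree $\mathcal T(S'\cup\{\xi\})\supseteq\mathcal T'$ would then have an admissible policy, which is impossible. ∎

# Bounding the exponential moments of the violation probability

Samples that do not affect a solution can serve as validation data. This idea underlies the bounds for stable compression schemes of Bousquet, Hanneke, Moran and Zhivotovskiy (2020); see also Berger (2025). As the example shows, in a tree the violating set may shrink when such samples are set aside. We control this loss by restoring the samples in random order and using part (ii) of Lemma 2.

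**Lemma 3.** Assume (4), and keep the samples of all stages other than $t$ fixed. For a finite set $S\subseteq\Xi_t$, let $U(S)$ be the probability that a fresh stage-$t$ sample changes $S$. If $N':=N_t-(d+1)r_t+1\ge1$, then
$$\mathbb E\exp\!\big(\lambda N'\,U(\hat\Xi_t)/r_t\big)\le(1-\lambda)^{-d}\qquad(0\le\lambda<1).$$

*Proof.* Write $r=r_t$ and $S=\hat\Xi_t=\{\xi^{(1)},\dots,\xi^{(N_t)}\}$. Give the indices independent arrival times $\tau_i$, uniform on $[0,1]$ and independent of the samples. Put
$$\theta:=(1-\lambda)^{1/r},\qquad S_i:=\{\xi^{(j)}:\tau_j<\tau_i\},$$
$$\Lambda:=\prod_{i:\ \tau_i>\theta}\mathbf 1\{\xi^{(i)}\text{ does not change }S_i\}\ e^{U(S_i)}.$$

First condition on the arrival times and reveal the samples in order of arrival. Given the earlier samples, the factor with index $i$ has expectation $(1-U(S_i))e^{U(S_i)}\le1$. Therefore
$$\mathbb E\Lambda\le1. \tag{5}$$

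Now fix the samples instead, so that only the arrival times are random. We write $\mathbb E_\tau$ for expectation over them. Choose a set $I$ of at most $dr$ indices representing the set $C$ of Lemma 2(i). The event
$$F:=\{\tau_i\le\theta\text{ for all }i\in I\}$$
has probability at least $\theta^{dr}=(1-\lambda)^d$. On $F$, every $i$ with $\tau_i>\theta$ satisfies $C\subseteq S_i\subseteq S_i\cup\{\xi^{(i)}\}\subseteq S$. Hence $z(S_i)=z(S)$ for these $i$, and all indicators in $\Lambda$ equal one.

Let $\xi$ be any point that changes $S$. Choose a set $J$ of at most $r-1$ indices representing the set $D$ of Lemma 2(ii). At least $N'$ indices $i$ lie outside $I\cup J$. For each of them, the conditional probability given $F$ that $\tau_i$ exceeds both $\theta$ and all $\tau_j$ with $j\in J$ is
$$\int_\theta^1s^{|J\setminus I|}\,ds\ \ge\ \frac{1-\theta^r}{r}=\frac\lambda r .$$
When this happens, $D\subseteq S_i$ and $z(S_i)=z(S)$, so $\xi$ changes $S_i$. Summing over $i$ and integrating over all $\xi$ that change $S$ gives
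$$\mathbb E_\tau\Big[\sum_{i:\ \tau_i>\theta}U(S_i)\ \Big|\ F\Big]\ge\frac{\lambda N'}{r}\,U(S).$$
By Jensen's inequality,
$$\mathbb E_\tau\Lambda\ge(1-\lambda)^d\exp\big(\lambda N'U(S)/r\big).$$
Take the expectation over the samples and use (5). ∎

We can now state the main result.

**Theorem 1.** [Gamma bound for sampled scenario trees]. Consider a problem (1) with degrees of freedom $\nu_1,\dots,\nu_H$. Let $\mathcal A$ be a nonempty set of stages with $N_t\ge(d+1)r_t$ for all $t\in\mathcal A$, and put
$$\rho_t:=\frac{r_t}{N_t-(d+1)r_t+1},\qquad\rho_{\mathcal A}:=\sum_{t\in\mathcal A}\rho_t .$$
Then, whatever the sample sizes outside $\mathcal A$,
$$\mathbb E\exp(\lambda V_{\mathcal A}/\rho_{\mathcal A})\le(1-\lambda)^{-d}\qquad(0\le\lambda<1). \tag{6}$$
In particular, if $y:=\epsilon/\rho_{\mathcal A}\ge d$, then
$$\mathbb P\{V_{\mathcal A}>\epsilon\}\le(y/d)^d\,e^{d-y}. \tag{7}$$

The right side of (6) equals $\mathbb Ee^{\lambda\Gamma_d}$, where $\Gamma_d$ denotes a gamma variable with shape $d$ and scale $1$.

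*Proof.* Assume (4) first. Add the fresh samples one at a time, in increasing order of the stages in $\mathcal A$. Let $U_t$ be the conditional probability that the fresh sample of stage $t$ raises $z$, given the original samples and the fresh samples added before it. If $v$ rises, then $z$ rises at some step. Thus
$$V_{\mathcal A}\le\sum_{t\in\mathcal A}\mathbb E[U_t\mid\hat{\mathcal T}].$$
Lemma 3, applied conditionally on all original and fresh samples of the other stages, gives $\mathbb Ee^{\lambda U_t/\rho_t}\le(1-\lambda)^{-d}$. By convexity of the exponential function,
$$\mathbb Ee^{\lambda V_{\mathcal A}/\rho_{\mathcal A}}\le\sum_{t\in\mathcal A}\frac{\rho_t}{\rho_{\mathcal A}}\,\mathbb Ee^{\lambda U_t/\rho_t}\le(1-\lambda)^{-d}.$$

In the general case, impose the additional constraint $\|x\|\le R$ for $R=1,2,\dots$ The degrees of freedom remain valid. Denote the resulting values and violation probabilities by $v^R$ and $V^R_{\mathcal A}$. A policy on a finite tree is bounded, so $v^R(\mathcal T)\downarrow v(\mathcal T)$ for every tree. If $v(\hat{\mathcal T}^{\mathcal A})>v(\hat{\mathcal T})$, then for all large $R$
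$$v^R(\hat{\mathcal T}^{\mathcal A})\ge v(\hat{\mathcal T}^{\mathcal A})>v^R(\hat{\mathcal T}).$$
Fatou's lemma gives $V_{\mathcal A}\le\liminf_RV^R_{\mathcal A}$, and a second application of it gives (6).

Finally, (7) is Markov's inequality with $\lambda=1-d/y$. ∎

For bounded decisions the proof gives slightly more. The bounds also hold for the probability that either the value or the lexicographically smallest optimal first-stage decision changes.

# Linear programs that attain the bound

**Theorem 2.** [Matching lower bound]. Fix $H$ and $\nu_1,\dots,\nu_H$. Take any sequence of sample-size vectors with $N_1\to\infty$ and $N_t\ge r_t$ for all $t$. For each member of the sequence with $N_1$ large enough, there are a linear model (2) with these degrees of freedom, sampling distributions, and a random variable $G\ge0$ such that, simultaneously for all $\mathcal A$,
$$V_{\mathcal A}\ge1-e^{-\sigma_{\mathcal A}G},\qquad\sigma_{\mathcal A}:=\sum_{t\in\mathcal A}\frac{r_t}{N_t-r_t+1}. \tag{8}$$
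Along the sequence, $G$ converges in distribution to $\Gamma_d$. If all $N_t$ tend to infinity, then for these problems the left side of (6) converges to $(1-\lambda)^{-d}$, for every $\mathcal A$ and every $\lambda\in[0,1)$.

The construction is a ranked, multistage version of the "tribes" function of Ben-Or and Linial (1985).

*Proof.* **The problem.** Write $[k]=\{1,\dots,k\}$ and put $\nu_{H+1}:=0$. For $2\le t\le H+1$ let
$$\mathcal W_t:=[\nu_2+1]\times\dots\times[\nu_t+1].$$
We call its elements *words*. For $t\le H$ there are $r_t$ of them. Set
$$M:=N_1^3,\qquad\eta:=\frac1{\ln N_1},\qquad p_1:=\frac1{dM},\qquad p_t:=\frac{\eta}{N_t-r_t+1}\quad(2\le t\le H),$$
where $N_1$ is so large that $r_H\eta<1$.

A *group* is a pair $g=(i,j)\in[d]\times[M]$. The observation $\xi_1$ is a uniformly distributed group. For $t\ge2$, the observation $\xi_t$ has one coordinate $\xi_t(g)$ for each group. These coordinates are independent. Each equals any given word of $\mathcal W_t$ with probability $p_t$, and is blank with probability $1-r_tp_t$.

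The variables are $x_1(i)\ge0$ for $i\in[d]$, and $x_t(g,w)\ge0$ for $t\ge2$ and $w\in\mathcal W_t$. For every group $g=(i,j)$ the constraints are
$$\begin{aligned}
\sum_{l\in[d]}x_1(l)&=1,\\
\sum_{k\in[\nu_2+1]}x_2(g,k)&=\mathbf 1\{\xi_1=g\}\,x_1(i),\\
\sum_{k\in[\nu_{t+1}+1]}x_{t+1}(g,wk)&=\mathbf 1\{\xi_t(g)=w\}\,x_t(g,w)\qquad(2\le t\le H,\ w\in\mathcal W_t).
\end{aligned}$$
The cost is $\sum_{g=(i,j)}\sum_wx_{H+1}(g,w)/j$. In words, a unit of mass is split repeatedly, and each observation lets at most one part survive.

This problem has the form (2). Given the history, all but at most $\nu_t+1$ specified coordinates of $x_t$ must vanish, and the sum of these coordinates is an affine function of the preceding decision. So the problem has degrees of freedom $\nu_1,\dots,\nu_H$.

**Its value.** A word $w\in\mathcal W_t$, $2\le t\le H$, *occurs* in group $g$ if some stage-$t$ sample has $g$-coordinate $w$. A group is *complete* if all words of $\mathcal W_2,\dots,\mathcal W_H$ occur in it. It is *$t$-critical* if exactly one of these words is missing and that word belongs to $\mathcal W_t$. It is *drawn* if it belongs to $\hat\Xi_1$. Let $J_i$ be the least $j$ such that $(i,j)$ is drawn and complete, with $J_i=\infty$ if there is none.

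For numbers $a_k\ge0$ we have
$$\min\Big\{\max_ka_ky_k:\ y\ge0,\ \sum_ky_k=m\Big\}=\frac m{\sum_k1/a_k}, \tag{9}$$
where the right side is $0$ if some $a_k=0$. Consider the subtree below a drawn group $g=(i,j)$. Backward induction with (9) shows that, for $2\le t\le H$, the worst-case cost-to-go of $x_t$ is $\max_wa_t(w)x_t(g,w)$. Here $a_t(w)=r_t/(j\,r_H)$ if $w$ and all its extensions up to stage $H$ occur in $g$, and $a_t(w)=0$ otherwise.

The subtree thus costs $x_1(i)/(j\,r_H)$ if $g$ is complete, and nothing otherwise. Applying (9) at the root gives
$$v(\hat{\mathcal T})=\frac1{r_H\,(J_1+\dots+J_d)}.$$

Suppose that all $J_i$ are finite. Then a new sample raises the value exactly when it lowers some $J_i$. Let $Z_1$ be the number of complete groups $(i,j)$ with $j<J_i$. For $t\ge2$, let $Z_t$ be the number of drawn $t$-critical groups $(i,j)$ with $j<J_i$. Then $V_1=p_1Z_1$, and $V_t=1-(1-p_t)^{Z_t}$ for $t\ge2$. In both cases
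$$V_t\ge1-e^{-p_tZ_t}. \tag{10}$$

**Complete and critical groups.** The status of a group is "complete", "$t$-critical" for some $t$, or "other". The statuses of different groups are independent and identically distributed, and they are independent of the first-stage sample. Let $\pi$ and $\pi_t$ be the probabilities of being complete and $t$-critical.

Reserve for each word of $\mathcal W_t$ its own block of $\lfloor N_t/r_t\rfloor\ge(N_t-r_t+1)/r_t$ samples. Requiring each word to occur in its block gives
$$\pi\ge\prod_{t=2}^H\big(1-e^{-\eta/r_t}\big)^{r_t}.$$
Since $\eta=1/\ln N_1$, it follows that $N_1\pi\to\infty$.

For $t\ge2$, let $\omega_t$ be the conditional probability that a given word of $\mathcal W_t$ occurs in a given group, given that the other $r_t-1$ words do. Condition further on the samples that carry those other words. At most $N_t-r_t+1$ samples remain, and each carries the given word with probability $p_t/(1-(r_t-1)p_t)$. As $p_t\le\eta$, we obtain $\omega_t\le\eta/(1-(r_t-1)\eta)$. Therefore
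$$\mu_t:=\frac{\pi_t}\pi=r_t\,\frac{1-\omega_t}{\omega_t}\ge\frac{r_t(1-r_t\eta)}\eta .$$
Put also $\mu_1:=dM/N_1$. For every $t=1,\dots,H$ we then have
$$\mu_t\to\infty,\qquad p_t\mu_t\ge(1-r_t\eta)\,\frac{r_t}{N_t-r_t+1}. \tag{11}$$

**The limit.** Let $\kappa:=dM/(N_1\pi)$. Then $\kappa\to\infty$ and $\kappa/M\to0$. The first-stage draws are distinct except with probability at most $N_1^2/M\to0$. Up to an error $o(1)$ in total variation, we may therefore treat their statuses as independent of each other and of the draws. For fixed $b_1,\dots,b_d\ge0$ this gives
$$\mathbb P\{J_i>\kappa b_i\text{ for all }i\}=\Big(1-\frac{\pi\sum_i\lfloor\kappa b_i\rfloor}{dM}\Big)^{N_1}+o(1)\ \longrightarrow\ e^{-\sum_ib_i}.$$
So the variables $J_i/\kappa$ converge jointly to independent standard exponential variables. In particular, all $J_i$ are finite with probability tending to one.

Let $Z_{i,1}(b)$ count the complete groups $(i,j)$ with $j<\kappa b$. For $t\ge2$, let $Z_{i,t}(b)$ count the drawn $t$-critical groups $(i,j)$ with $j<\kappa b$. For fixed $b>0$, and up to the same error in total variation, $Z_{i,t}(b)$ is binomial with mean $(1+o(1))\,b\mu_t$. By Chebyshev's inequality, $Z_{i,t}(b)/\mu_t\to b$ in probability.

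The counts are nondecreasing in $b$ and the limit is continuous, so the convergence is uniform on bounded intervals. Since $Z_t=\sum_iZ_{i,t}(J_i/\kappa)$, we conclude that
$$\frac{Z_t}{\mu_t}-\sum_{i=1}^d\frac{J_i}\kappa\ \longrightarrow\ 0\quad\text{in probability, for every }t.$$

Define $G:=\min_t(1-r_t\eta)Z_t/\mu_t$ if all $J_i$ are finite, and $G:=0$ otherwise. Then $G$ converges in distribution to $\Gamma_d$. By (10) and (11), inequality (8) holds for single stages. The fresh samples are independent and $v$ is monotone, so $1-V_{\mathcal A}\le\prod_{t\in\mathcal A}(1-V_t)$. This proves (8) for every $\mathcal A$.

If all $N_t\to\infty$, then $\sigma_{\mathcal A}\to0$ and $\sigma_{\mathcal A}/\rho_{\mathcal A}\to1$. By (8), the variable $V_{\mathcal A}/\rho_{\mathcal A}$ is bounded below by a variable that converges in distribution to $\Gamma_d$. Fatou's lemma gives $\liminf\mathbb Ee^{\lambda V_{\mathcal A}/\rho_{\mathcal A}}\ge(1-\lambda)^{-d}$, and (6) gives the reverse inequality. ∎

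We add three comments on this construction.

(i) The observations take finitely many values. Writing them as step functions of a uniform variable gives examples with $\Xi_t=[0,1]$ and a positive density.

(ii) In the form (2), the number of variables grows with $N_1$, while the degrees of freedom stay fixed. Taking the parameters $u_t$ as the decisions gives a problem of the form (1) with the same tree values and with $n_t=\nu_t$ for $t\le H$. Within the class (1), the bound (6) is therefore also asymptotically exact in terms of the dimensions $n_t$.

(iii) If $r_t\ge2$, no bound $\mathbb P\{V_t>\epsilon\}\le B(N_t,\epsilon,k)$ can hold with $k$ depending only on $H$ and $\nu_1,\dots,\nu_H$. Indeed, take $\epsilon=y/N_t$ and let all sample sizes tend to infinity. By (8), such a bound would imply $\mathbb P\{\Gamma_d>y/r_t\}\le\mathbb P\{\Gamma_{k+1}>y\}$, which is false for large $y$. So the binomial bounds of the static theory do not extend to trees with any such choice of $k$.

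# How many samples are needed

Fix $H$, $\nu_1,\dots,\nu_H$ and a stage $t\ge2$. Let $N_t^*(\epsilon,\beta)$ be the least positive integer such that $N_t\ge N_t^*(\epsilon,\beta)$ implies $\mathbb P\{V_t>\epsilon\}\le\beta$. The implication is required for all problems with these degrees of freedom, all sampling distributions and all sample sizes at the other stages.

Put $L:=\ln(1/\beta)$ and $\phi(y):=y-d-d\ln(y/d)$. Define $q$ and $\bar q\ge d$ by
$$\mathbb P\{\Gamma_d>q\}=\beta,\qquad\phi(\bar q)=L .$$

**Corollary.** [Sample size at stage $t$]. For $t\ge2$ and $\epsilon,\beta\in(0,1/2]$,
$$\frac{r_t\,q}{-\ln(1-\epsilon)}+r_t-1\ \le\ N_t^*(\epsilon,\beta)\ \le\ \Big\lceil\frac{r_t\,\bar q}\epsilon\Big\rceil+(d+1)r_t-1, \tag{12}$$
and $\bar q\le d+\sqrt{2dL}+L$. Consequently,
$$N_t^*(\epsilon,\beta)=\Theta\big(r_t(d+L)/\epsilon\big)$$
with absolute constants. If $\epsilon\to0$ and $d+L\to\infty$, the ratio of the two bounds in (12) tends to one, uniformly in $r_t$. The lower bound holds already for linear models.

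*Proof.* The right side of (7) is $e^{-\phi(y)}$, and $\phi$ is increasing on $[d,\infty)$. This gives the upper bound in (12). The inequality $\ln(1+a+a^2/2)\le a$, with $a=\sqrt{2b/d}$, shows that
$$\phi\big(d+\sqrt{2db}+b\big)\ge b\qquad(b\ge0). \tag{13}$$
Taking $b=L$ gives the estimate for $\bar q$.

For the lower bound put $\ell:=-\ln(1-\epsilon)$. Since $\Gamma_d$ is stochastically at least a standard exponential variable, we have $q\ge L\ge\ell$. Apply Theorem 2 with $N_t=N:=\max\{N_t^*,r_t\}$ fixed and $N_1\to\infty$. We obtain
$$\mathbb P\{\Gamma_d>(N-r_t+1)\ell/r_t\}\le\beta,$$
that is, $N-r_t+1\ge r_tq/\ell$. If $N_t^*<r_t$, then $r_t\ge2$ and this inequality reads $1\ge r_tq/\ell\ge2$, which is false. Hence $N=N_t^*$, and the lower bound follows.

Cantelli's inequality and $\beta\le1/2$ give $q\ge d-\sqrt d$. Together with $q\ge L\ge\ln2$ and $\ell\le2\epsilon$, this proves the statement on the order of $N_t^*$.

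For the last limit let $y_0:=\max\{q,d\}$ and $b:=\ln(ey_0)$. Using $d!\le e\,d\,(d/e)^d$, we find
$$\beta\ge\mathbb P\{\Gamma_d>y_0\}\ge\frac{e^{-y_0}y_0^{d-1}}{(d-1)!}\ge e^{-\phi(y_0)-b}.$$
Thus $L\le\phi(y_0)+b$. Since $\phi$ is convex and $\phi(d)=0$, we have $\phi(y_0+a)\ge\phi(y_0)+\phi(d+a)$ for $a\ge0$. By (13),
$$\bar q\le y_0+\sqrt{2y_0b}+b,\qquad\text{while}\qquad q\ge y_0-\sqrt{y_0}.$$
If $d+L\to\infty$, then $y_0\to\infty$ and $\limsup\bar q/q\le1$. The remaining differences between the two sides of (12) are of relative size $O(\epsilon)$. ∎

For fixed $H$, $\beta$ and degrees of freedom, Theorem 1 shows that $N_t=O(1/\epsilon)$ suffices at every stage. The tree then has $O(\epsilon^{-H})$ scenarios. The same order controls the violation probability of an entire new scenario, since one only needs $\rho_t\le\epsilon/(H\bar q)$ for each $t$.

The lower bound does not depend on an unusually large first stage. Suppose that $N_s\sim\gamma_s/\epsilon$ as $\epsilon\to0$, with constants $\gamma_s>0$, at all stages. By (8), the guarantee at stage $t$ can hold for all problems only if $\gamma_t\ge r_tq$.

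# A numerical comparison: The inventory problem

Dabbene, Maggioni and Pflug (2019) report sample sizes for an inventory problem with $H=2$, $n_1=n_2=4$ and $\beta=0.05$. Taking $\nu_1=\nu_2=4$ gives $d=r_2=5$, $q\approx9.1535$ and $\bar q<12.63$.

If the initial levels are given, the stock levels and cumulative orders in that model are determined by the orders and demands, and the cost variables can be eliminated. This leaves a problem of the form (1) with one order per period and the same tree values. Then $\nu_1=\nu_2=1$, $d=r_2=2$, $q\approx4.7439$ and $\bar q<7.69$.

| $\epsilon$ (%) | $N_2$ reported in 2019 | Range (12), $\nu_1=\nu_2=4$ | Range (12), $\nu_1=\nu_2=1$ |
|---|---|---|---|
| 30 | 1849 | 133 to **240** | 28 to **57** |
| 20 | 4096 | 210 to **345** | 44 to **82** |
| 10 | 16129 | 439 to **661** | 92 to **159** |

The bold numbers guarantee $\mathbb P\{V_2>\epsilon\}\le0.05$ for every $N_1$. The lower ends of the ranges refer to the worst problem of the class, and not to the inventory problem itself.

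# Conclusions

- For convex problems on independently sampled product trees, the stage-$t$ violation probability has a bound that does not involve the other sample sizes. The bound extends to simultaneous new observations at several stages.
- The bound on exponential moments is exact in the limit of large samples. The first decision determines the shape of the gamma distribution, and the later decisions determine its scale.
- For $t\ge2$ and $\epsilon,\beta\le1/2$, the worst-case sample size is determined up to absolute constants. Its leading constant is determined when $\epsilon\to0$ and $\nu_1+\ln(1/\beta)\to\infty$. For fixed $\nu_1$ and $\beta$, the gap between $q$ and $\bar q$ remains open.
- At the first stage, or when the earlier sample sizes are very small, the bound (3) can still be smaller than (7).

References:

- M. Ben-Or, N. Linial (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. Proc. 26th IEEE Symposium on Foundations of Computer Science, 408–416.
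- G.O. Berger (2025). Improved compression bounds for scenario decision making. arXiv:2501.08884.
- O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy (2020). Proper learning, Helly number, and an optimal SVM bound. Proc. 33rd Conference on Learning Theory.
- G.C. Calafiore (2010). Random convex programs. SIAM J. Optimization 20 (6) 3427–3464.
- G.C. Calafiore (2026). Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.
- G.C. Calafiore, M.C. Campi (2005). Uncertain convex programs: randomized solutions and confidence levels. Mathematical Programming 102, 25–46.
- M.C. Campi, S. Garatti (2008). The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optimization 19 (3) 1211–1230.
- F. Dabbene, F. Maggioni, G.Ch. Pflug (2019). Multistage robust convex optimization problems: A sampling based approach. Presentation, RICAM, November 2019.
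- V.L. Levin (1969). Application of E. Helly's theorem to convex programming, problems of best approximation and related questions. Mathematics of the USSR-Sbornik 8, 235–247.
- R.P. Liu (2020). On feasibility of sample average approximation solutions. arXiv:1904.00137.
- F. Maggioni, M. Bertocchi, F. Dabbene, R. Tempo (2016). Sampling methods for multistage robust convex optimization problems. arXiv:1611.00980.
- F. Maggioni, F. Dabbene, G.Ch. Pflug (2025). Sampling methods for multi-stage robust optimization problems. Annals of Operations Research, doi:10.1007/s10479-025-06545-4.
- P. Vayanos, D. Kuhn, B. Rustem (2012). A constraint sampling approach for multi-stage robust optimization. Automatica 48 (3) 459–471.
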